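\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dep}{{=}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\id}{\mathit{id}}
\newcommand{\nx}{\mathit{next}}
\newcommand{\on}{\mathrm{on}}

\title{A dichotomy for approximate implication of two-row clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
A team satisfies a downward closed dependency with degree of approximation $p$ if the dependency holds once at most a fraction $p$ of the rows is removed. We ask which consequences have a decidable implication problem when the assumptions are approximate versions of arbitrary decidable downward closed dependencies. Assumption sets are finite and degrees are rational. We answer the question for all two-row clauses, which state that a conjunction of equalities among the entries of two rows implies a positive combination of such equalities. The clauses fall into two classes, and membership is decidable. In the first class, every counterexample contains one whose size is bounded by a computable function of the clause and the degrees. Implication is then decidable, and for each finite list of universal assumptions one can compute a finite complete set of rules with linear side conditions on the degrees. In the second class, implication from universal assumptions is undecidable at every degree $0<p\leq\frac12$. All degenerated dependencies lie in the first class, while exclusion atoms occur in both. The same dichotomy holds for finite conjunctions of dependence atoms, where the dividing line is the one known for computing optimal repairs.
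\bigbreak
\noindent\textbf{Keywords.} Approximate dependency, Degenerated dependency, Exclusion dependency, Denial constraint, Implication problem, Team semantics.

\section{Introduction}

In team semantics, which goes back to Hodges \cite{hodges} and V\"a\"an\"anen \cite{vaananen07}, a formula is evaluated in a set of assignments, and database dependencies become atomic formulas. Functional dependencies give dependence atoms, and the exclusion dependencies of Casanova and Vidal \cite{casanova} give Galliani's exclusion atoms \cite{galliani}. Both kinds of atoms pass from a team to its subteams. For such downward closed dependencies, a natural measure of error is the fraction of the rows that must be removed before the dependency holds. The measure is due to Kivinen and Mannila \cite{kivinen}. It appears as a logical operator in \cite{durand} and is used for mining denial constraints in \cite{lhik}. Implication under a different, information-theoretic measure is studied in \cite{kenig}.

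Implication under the removal measure has been studied for one kind of atom at a time. V\"a\"an\"anen proposed rules for approximate dependence atoms in \cite{vaananen17}. Fr\"ohlich, H\"aggblom, Hirvonen and Hirvonen \cite{fhhh} showed that these are incomplete in general and complete for unary atoms with rational degrees. H\"aggblom treated approximate exclusion atoms in \cite{haggblom}, for consequences of degree below $\frac12$, and variants for inclusion atoms in \cite{inclusion}.\footnote{We use no result from these papers. The algorithm in the arXiv version of \cite{haggblom} needs an adjustment for transitivity of equality: it rejects the valid implication $x_1|y_2\models x_1x_2x_2|y_1y_1y_2$.} The paper \cite{haggblom} ends by suggesting the axiomatization of approximate versions of other downward closed dependencies, and names the degenerated dependency \cite{thalheim} as an example.

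Since the definition of approximation needs only downward closure, we ask how far one can get by requiring nothing more of the assumptions. We fix the form of the consequence and allow any finite set of approximate downward closed dependencies as assumptions. Degrees are rational throughout. The consequences that we classify are the \emph{two-row clauses}. They include dependence atoms, exclusion atoms, degenerated dependencies with any number of disjuncts, and every constant-free denial constraint that compares two rows by $=$ and $\neq$.

We prove that every two-row clause is of exactly one of two kinds, which we call \emph{layered} and \emph{wild}, and that one can decide which (Theorem \ref{thm:clauses}). For a layered consequence, every counterexample to an implication has a subteam of bounded size that is again a counterexample, with no loss in any of the degrees. The bound is computable from the consequence and the degrees, and does not depend on what the assumptions say (Theorem \ref{thm:small}). Hence implication is decidable whenever the assumptions can be checked on finite teams. Moreover, for each finite list of assumptions, finitely many rules with linear side conditions are complete, and the rules can be computed when the assumptions are universal first-order conditions (Theorem \ref{thm:complete}). For a wild consequence of any degree $0<p\leq\frac12$, implication from universal assumptions is undecidable and has no effective axiomatization (Theorem \ref{thm:undec}).

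Degenerated dependencies are layered, so we obtain an effective axiomatization of their approximate versions, for all rational degrees and also in the presence of approximate exclusion assumptions. The unary exclusion atom is wild. We prove the same dichotomy for finite conjunctions of dependence atoms, where one set of removed rows has to serve all conjuncts (Theorem \ref{thm:fds}). There the layered conjunctions are exactly those on the tractable side of the dichotomy of Livshits, Kimelfeld and Roy \cite{lkr} for optimal subset repairs.

The main step is to cover a class of tree-shaped structures by finitely many patterns, up to identification of values. The patterns are modelled on the limit configurations of depth-bounded processes \cite{wzh}, and the trees play the role of tree-depth decompositions \cite{nom}. In our setting the shared values can form arbitrary hypergraphs, so the structures themselves do not have bounded depth in either sense. We handle this by adapting the folklore proof of the $\Delta$-system lemma by elementary substructures.

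\section{Approximate dependencies}

Fix an infinite set $\mathcal V$ of variables and an infinite set $M$ of values. A \emph{team} is a finite set of assignments $s:\mathcal V\to M$, also called \emph{rows}. The letters $x,y$ denote finite tuples of variables, and $(x)_i$ is the $i$th variable of $x$.

\begin{definition}
A \emph{dependency} $\varphi$ over a finite set $V\subseteq\mathcal V$ is a property of teams that holds in the empty team, is inherited by subteams, is invariant under permutations of $M$, and depends only on the set of restrictions of the rows to $V$. It is \emph{decidable} if it is given by an algorithm that tests it. It is \emph{universal} if it is given in the form $\forall s_1\dots\forall s_k\,\chi$, where the $s_i$ range over the team and $\chi$ is a Boolean combination of equalities $s_i(v)=s_j(w)$. It is \emph{binary} if moreover $k=2$.
\end{definition}

Only finitely many variables matter in any of our arguments. By giving distinct values to a spare variable, we can therefore regard any finite list of assignments to the relevant variables, with repetitions, as a team.

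\begin{definition}
A \emph{degree} is a rational number $p$ with $0\leq p\leq1$. We write $T\models[\varphi]_p$ if $T\setminus T'\models\varphi$ for some $T'\subseteq T$ with $|T'|\leq p|T|$. Let $\Sigma$ be a finite set of such \emph{approximate dependencies}. A \emph{counterexample} to $\Sigma\models[\psi]_p$ is a team that satisfies $\Sigma$ and does not satisfy $[\psi]_p$, and $\Sigma\models[\psi]_p$ holds if there is none.
\end{definition}

Let $\alpha_\psi(T)$ be the largest size of a subteam of $T$ that satisfies $\psi$. Then $T\not\models[\psi]_p$ if and only if $\alpha_\psi(T)<(1-p)|T|$. If $\psi$ is $\forall s\forall t\,\chi(s,t)$, two rows $s,t$ are \emph{in conflict} when $\chi(s,t)$ or $\chi(t,s)$ fails. This defines the \emph{conflict graph} of a team, which may have loops, and $\alpha_\psi(T)$ is its independence number.

A formula is \emph{positive} if it is built from equalities, $\top$ and $\bot$ by $\wedge$ and $\vee$. A true positive formula stays true when a function is applied to all the values.

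\begin{definition}
A \emph{two-row clause} is a binary dependency $\forall s\forall t\,(P(s,t)\to\theta(s,t))$, where $P$ is a conjunction of equalities and $\theta$ is positive. In both, an equality may compare entries of the same row or of different rows.
\end{definition}

The exclusion atom $x|y$ is the clause $s(x)=t(y)\to\bot$, and we write $x|_p\,y$ for $[x|y]_p$. For tuples $x,y^1,\dots,y^k$, the \emph{degenerated dependency} $\dep(x;y^1,\dots,y^k)$ is the clause
\[
s(x)=t(x)\ \to\ s(y^1)=t(y^1)\vee\dots\vee s(y^k)=t(y^k).
\]
The case $k=1$ is the dependence atom, and $k=2$ is the classical degenerated dependency.

\section{Layouts and patterns}

We first describe the conflict graphs that we can handle. The rows are arranged in a tree of bounded height, and conflicts occur only along branches, where they are caused by a lack of equalities.

\begin{definition}
A \emph{frame} consists of numbers $d$ and $r$, a finite set $C$ of colours, and for all $c,c'\in C$ a positive formula $\theta_{cc'}$ about two $r$-tuples.

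A \emph{layout} over the frame is a possibly infinite rooted tree of height at most $d$, in which some leaves other than the root are designated as \emph{rows}. Each row has a colour and an $r$-tuple of values. All other nodes are \emph{inner}. Two rows are \emph{aligned} if the parent of one is an ancestor of the parent of the other, where a node counts as its own ancestor. Rows $s,t$ of colours $c,c'$ \emph{clash} if they are aligned and $\theta_{cc'}(s,t)$ or $\theta_{c'c}(t,s)$ fails. Here $s=t$ is allowed.

For a finite set $S$ of rows, $\alpha(S)$ is the largest size of a subset without clashes. For a finite layout $L$, we write $\alpha(L)$ when $S$ is the set of all its rows.
\end{definition}

\begin{definition}\label{def:layered}
A binary dependency $\psi$ is \emph{layered} if there is a frame such that every team $T$ can be made the set of rows of a finite layout $L$ over the frame in such a way that
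\begin{enumerate}[label=(L\arabic*)]
\item rows that clash in $L$ are in conflict, and
\item $\alpha(L)=\alpha_\psi(T)$.
\end{enumerate}
The values that a row carries in $L$ need not be its values in $T$.
\end{definition}

\begin{lemma}\label{lem:perfect}
If all conflict graphs of $\psi$ are loopless and perfect, then $\psi$ is layered.
\end{lemma}
\begin{proof}
By the perfect graph theorem \cite{lovasz}, $T$ can be partitioned into $\alpha_\psi(T)$ cliques. Give the root one child for each clique, and attach the rows of the clique to that child. Use one colour, give each row a single value of its own, and let $\theta$ state that the two values are equal. Two rows then clash exactly when they are distinct and lie in the same clique.
\end{proof}

For the rest of the section we fix a frame. We view layouts as first-order structures with a sort of nodes and a nonempty sort of values, where some values may be unused. Since the height is bounded, finitely many sentences axiomatize the layouts, and logical consequence is understood relative to these. An \emph{embedding} is injective on nodes and on the values of rows, and preserves the root, the parent relation, being inner, the colours, and the tuples of values. Embeddings preserve and reflect clashes.

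\begin{definition}
\emph{Patterns} are built from \emph{names} $z,z_1,\dots$ as follows.
\begin{itemize}
\item A \emph{row pattern} is an expression $(c;z_1,\dots,z_r)$, where $c\in C$ and the names need not be distinct.
\item A \emph{node pattern} is a finite list $\langle e_1,\dots,e_k\rangle$ of \emph{entries}, with $k\geq0$. A \emph{single entry} is a pattern. A \emph{repeated entry} has the form $!\bar z.\Pi$, where $\Pi$ is a pattern and $\bar z$ is a possibly empty tuple of names, which the entry binds.
\end{itemize}
We always rename bound names so that they differ from each other and from the free names.

Let $\eta$ assign values to the free names. A node \emph{fits} $(c;z_1,\dots,z_r)$ under $\eta$ if it is a row with colour $c$ and values $\eta(z_1),\dots,\eta(z_r)$. A node \emph{fits} a node pattern under $\eta$ if it is inner and its children can be distributed among the entries so that
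\begin{itemize}
\item each single entry receives at most one child, which fits it under $\eta$, and
\item each child received by $!\bar z.\Pi$ fits $\Pi$ under an extension of $\eta$ to $\bar z$, chosen separately for that child.
\end{itemize}
An \emph{instance} of $\Pi$ is a finite tree together with a way of fitting its root to $\Pi$ in which all the values chosen for names, over the whole tree, are pairwise distinct. The values chosen for bound names are called \emph{new}.
\end{definition}

For example, in an instance of $\langle\,!z.\langle\,!z'.(c;z,z')\rangle\rangle$ the root has any number of children, each with any number of rows. Rows with the same parent share their first value, and there are no other equalities.

When we speak of patterns for whole layouts, we mean node patterns whose instances have height at most $d$. A layout fits such a pattern if its root does under some $\eta$.

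\begin{lemma}\label{lem:fit}
\begin{enumerate}[label=(\roman*)]
\item That a node fits $\Pi$ under $\eta$ is expressed by a first-order formula computable from $\Pi$. In particular, a sentence $\Fit_\Pi$ states that a layout fits $\Pi$.
\item If a finite layout $L$ fits $\Pi$, then $\Pi$ has an instance $I$ with the same number of rows of each colour and with $\alpha(I)\leq\alpha(L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use induction on $\Pi$. The formula for a node pattern says that the node is inner and that there are nodes $u_i$, one for each single entry $\Pi_i$, such that every child either equals some $u_i$ and fits $\Pi_i$, or fits the body of some repeated entry for some values of the names that the entry binds.

(ii) Keep the tree and the distribution of children, and replace each choice of a value for a name by a value used for no other choice. This gives an instance $I$, and $L$ is obtained from $I$ by applying a function to the values. As the formulas $\theta_{cc'}$ are positive, rows that clash in $L$ also clash in $I$.
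\end{proof}

Recall that the subsets of $\mathbb N^k$ definable in Presburger arithmetic are, effectively, the \emph{semilinear} sets \cite{gs}. These are the finite unions of sets $b+\mathbb NB$, with $b\in\mathbb N^k$ and $B\subseteq\mathbb N^k$ finite. They are effectively closed under sums. They are also effectively closed under passing from $A$ to the set $A^*$ of all finite sums of members of $A$, because $(A\cup A')^*=A^*+A'^*$ and $(b+\mathbb NB)^*=\{0\}\cup(b+\mathbb N(B\cup\{b\}))$.

\begin{lemma}\label{lem:arith}
For an instance $I$ of $\Pi$, consider the vector consisting of $\alpha(I)$ and the numbers of rows of each colour. The set of all these vectors is semilinear and can be computed from $\Pi$.
\end{lemma}
\begin{proof}
The \emph{kind} of a row in an instance is the occurrence of a row pattern in $\Pi$ to which it is fitted. The kind determines the colour of the row and the equalities within it, and so whether the row clashes with itself. Let $K_0$ be the set of kinds for which it does not.

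Let $s,t$ be distinct aligned rows. Different names give different values. Suppose that a name $z$ occurs in the kinds of both rows. If $z$ is free, it has the same value in both. If $z$ is bound by an entry whose body is a node pattern, its values for $s$ and $t$ are chosen at ancestors of their parents that have the same depth. By alignment these ancestors coincide, so the values are again the same. If $z$ is bound by an entry whose body is a row pattern, the two values differ. Thus whether $s$ and $t$ clash can be computed from their kinds, and we say accordingly that the kinds clash.

For an inner node $u$ and $K\subseteq K_0$, let $\alpha_K(u)$ be the largest size of a clash-free set of rows below $u$ with kinds in $K$. Let $n_\gamma$ be the number of children of $u$ that are rows of kind $\gamma$. Put $n'_\gamma=\min(n_\gamma,1)$ if $\gamma$ clashes with $\gamma$, and $n'_\gamma=n_\gamma$ otherwise. A row that is a child of $u$ is aligned with every row below $u$, while rows below different inner children of $u$ are not aligned. Therefore
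\[
\alpha_K(u)=\max_U\Big(\sum_{\gamma\in U}n'_\gamma+\sum_{v}\alpha_{K\setminus U^\sharp}(v)\Big).
\]
Here $v$ ranges over the inner children of $u$, the set $U$ ranges over the subsets of $\{\gamma\in K:n_\gamma>0\}$ in which no two distinct kinds clash, and $U^\sharp$ is the set of kinds that clash with a member of $U$.

Let the vector of $u$ list all $\alpha_K(u)$ and the numbers of rows of each colour below $u$. By the formula, it is a Presburger definable function of the numbers $n_\gamma$ and of the sum of the vectors of the inner children. We show by induction that for each node pattern occurring in $\Pi$, the set of possible vectors is effectively semilinear. The entries are filled independently. An entry for a row of kind $\gamma$ allows $n_\gamma\in\{0,1\}$ if it is single and $n_\gamma\in\mathbb N$ if it is repeated. An entry for a node pattern with vector set $A$ contributes $A\cup\{0\}$ to the sum if it is single and $A^*$ if it is repeated. This completes the induction, and $\alpha(I)$ is the value of $\alpha_{K_0}$ at the root.
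\end{proof}

Fitting a pattern bounds a layout from above. We next find patterns that also bound it from below. For injective $\eta$, say that a node $u$ \emph{realizes} $\Pi$ under $\eta$ if the following holds. For every instance $I$ of $\Pi$ and every finite set $F$ of values, there is an embedding of $I$ into the subtree rooted at $u$ that sends the value of each free name $z$ to $\eta(z)$ and sends the new values outside $F$. For fixed $I$ and $|F|$ this is a first-order statement. So whether $u$ realizes $\Pi$ under $\eta$ depends only on the complete first-order type of $u$ together with the values of $\eta$.

We use two standard facts \cite{ck}. Every structure has an $\aleph_1$-saturated elementary extension. In such an extension, every finitely satisfiable set of formulas in finitely many variables, with countably many parameters, is satisfied.

\begin{lemma}\label{lem:sat}
For every node $u$ of an $\aleph_1$-saturated layout $\mathfrak A$, there are a pattern $\Pi$ and an injective $\eta$ such that $u$ both fits and realizes $\Pi$ under $\eta$.
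\end{lemma}
\begin{proof}
We use induction on the height of the subtree at $u$. We use one name for each value, so that free names can be identified with their values. If $u$ is a row, take the row pattern that lists its colour and values.

Let $u$ be inner, and choose a countable elementary substructure $\mathfrak B\preceq\mathfrak A$ containing $u$. For each child $v$ of $u$ in $\mathfrak A$, the induction hypothesis gives a pattern $\Pi_v(\bar a_v,\bar b_v)$. Here $\bar a_v$ lists the values of free names that lie in $\mathfrak B$, and $\bar b_v$ lists the others. We associate with $v$ an entry $e_v$ and a formula $\delta_v(w)$.
\begin{itemize}
\item If $v\in\mathfrak B$, then $e_v$ is the single entry $\Pi_v(\bar a_v,\bar b_v)$, and $\delta_v(w)$ is $w=v$.
\item If $v\notin\mathfrak B$, then $e_v$ is the repeated entry $!\bar z.\Pi_v(\bar a_v,\bar z)$, and $\delta_v(w)$ says that $w$ fits $\Pi_v(\bar a_v,\bar z)$ for some values of $\bar z$.
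\end{itemize}
All these formulas have their parameters in $\mathfrak B$, and each child $v$ satisfies $\delta_v$. By saturation there are finitely many distinct children $v_1,\dots,v_k$ such that every child of $u$ satisfies one of $\delta_{v_1},\dots,\delta_{v_k}$. Hence $u$ fits $\Pi=\langle e_{v_1},\dots,e_{v_k}\rangle$.

Let $v\notin\mathfrak B$ be a child of $u$, and let $G$ be a finite set of nodes and values of $\mathfrak A$. We claim that some tuple $(v',\bar b')$ with no entry in $G$ has the same type as $(v,\bar b_v)$ over $(u,\bar a_v)$. Let $\chi$ be a formula in that type. Any $|G|$ elements of $\mathfrak B$ are avoided by a solution of $\chi$ in $\mathfrak A$, namely $(v,\bar b_v)$, and hence by a solution in $\mathfrak B$. So $\mathfrak B$ satisfies the first-order statement that any $|G|$ elements are avoided by some solution of $\chi$. Then so does $\mathfrak A$, and the claim follows by saturation. By equality of types, $v'$ is a child of $u$, the entries of $(\bar a_v,\bar b')$ are distinct, and $v'$ realizes $\Pi_v(\bar a_v,\bar b')$.

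Now let $I$ be an instance of $\Pi$ and let $F$ be finite. Map the root of $I$ to $u$, and embed the subtrees at its children one at a time. At each stage, let $G$ consist of $F$, the values of the free names of $\Pi$, the nodes $v_1,\dots,v_k$, and all nodes and values used so far. For a child received by a single entry $e_v$, embed its subtree at $v$, with the new values outside $G$. For a child received by a repeated entry $e_v$, take $(v',\bar b')$ from the claim. Embed the subtree at $v'$, sending the values chosen for $\bar z$ to $\bar b'$ and the remaining new values outside $G$ and $\bar b'$. By the choice of $G$, the union of these maps is injective and sends all new values outside $F$. Thus $u$ realizes $\Pi$.
\end{proof}

\begin{theorem}[Covering]\label{thm:cover}
For every set $\Theta$ of first-order sentences about layouts, there are finitely many patterns $\Pi_1,\dots,\Pi_k$ such that
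\begin{enumerate}[label=(\roman*)]
\item every instance of each $\Pi_j$ embeds into a model of $\Theta$, and
\item $\Fit_{\Pi_1}\vee\dots\vee\Fit_{\Pi_k}$ follows from a finite subset of $\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a model of $\Theta$, apply Lemma \ref{lem:sat} to the root of an $\aleph_1$-saturated elementary extension. The resulting pattern $\Pi$ has property (i). The sentence $\Fit_\Pi$ holds in the extension, and therefore in the given model. So $\Theta$ together with the sentences $\neg\Fit_\Pi$, for all $\Pi$ with property (i), has no model. Now apply compactness.
\end{proof}

\section{Layered consequences}

We first bound the size of counterexamples.

\begin{theorem}[Small counterexamples]\label{thm:small}
Let $\psi$ be layered. From a frame for $\psi$ and degrees $q_1,\dots,q_m,p$, one can compute a number $N$ with the following property. For all dependencies $\varphi_1,\dots,\varphi_m$, every counterexample to
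\[
\{[\varphi_1]_{q_1},\dots,[\varphi_m]_{q_m}\}\models[\psi]_p
\]
has a subteam with at most $N$ rows that is also a counterexample.
\end{theorem}
\begin{proof}
Refine the colours of the frame so that each row also carries a set of \emph{marks} from $\{1,\dots,m\}$, which does not affect clashes. Call a finite set $S$ of rows of a layout \emph{bad} if $\alpha(S)<(1-p)|S|$ and, for each $i$, at most $q_i|S|$ rows of $S$ have the mark $i$. For each $n$ we can write down a first-order sentence $\Theta_n$ stating that there is no bad set of at most $n$ rows. Call a pattern \emph{safe} if it has no instance in which the set of all rows is bad. Safety is decidable by Lemma \ref{lem:arith}.

Apply Theorem \ref{thm:cover} to $\{\Theta_n:n\in\mathbb N\}$. A model of this set has no bad set at all, so the resulting patterns are safe by (i). Since $\Theta_{n+1}$ implies $\Theta_n$, it follows from (ii) that there are a number $N$ and safe patterns $\Pi_1,\dots,\Pi_k$ with
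\begin{equation}\label{eq:cert}
\Theta_N\models\Fit_{\Pi_1}\vee\dots\vee\Fit_{\Pi_k}.
\end{equation}
By G\"odel's completeness theorem, we can find such an $N$ by enumerating numbers, finite lists of safe patterns, and formal proofs of \eqref{eq:cert}.

Let $T$ be a counterexample. Choose $T_i\subseteq T$ with $|T_i|\leq q_i|T|$ and $T\setminus T_i\models\varphi_i$. Take a layout $L$ for $T$ as in Definition \ref{def:layered}, and give the mark $i$ to the rows of $T_i$. By (L2), the set of all rows of $L$ is bad. By Lemma \ref{lem:fit} (ii), $L$ fits no safe pattern. Hence $L\not\models\Theta_N$, and there is a bad set $S\subseteq T$ with $|S|\leq N$.

By (L1), $\alpha_\psi(S)\leq\alpha(S)<(1-p)|S|$, so $S\not\models[\psi]_p$. Also $|S\cap T_i|\leq q_i|S|$, and $S\setminus T_i\models\varphi_i$ by downward closure. Thus $S\models[\varphi_i]_{q_i}$ for every $i$.
\end{proof}

\begin{theorem}[Decidability]\label{thm:dec}
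Let $\psi$ be layered. Given a degree $p$ and a finite set $\Sigma$ of approximate versions of decidable dependencies, one can decide whether $\Sigma\models[\psi]_p$.
\end{theorem}
\begin{proof}
Compute $N$ by Theorem \ref{thm:small}. Up to a permutation of $M$, there are finitely many lists of at most $N$ assignments to the relevant variables. Test each of them.
\end{proof}

\begin{remark}
Assumptions of degree $0$ pass to subteams, so they can be ignored when computing $N$. Also, Theorem \ref{thm:small} does not use the invariance of the assumptions under permutations. We may, for instance, take $M=\mathbb R$ and allow universal assumptions built from polynomial inequalities with rational coefficients. The existence of a counterexample with at most $N$ rows is then a sentence about the ordered field of real numbers, so implication remains decidable by Tarski's theorem.
\end{remark}

We now turn to rules. The next lemma describes all valid choices of degrees at once.

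\begin{lemma}\label{lem:linear}
Let $\psi$ be layered and let $\varphi_1,\dots,\varphi_m$ be dependencies. There is a Boolean combination $\Lambda$ of linear inequalities with rational coefficients such that, for all degrees $q_1,\dots,q_m,p$,
\[
\{[\varphi_1]_{q_1},\dots,[\varphi_m]_{q_m}\}\models[\psi]_p\quad\text{if and only if}\quad\Lambda(q_1,\dots,q_m,p).
\]
If the $\varphi_i$ are universal, then $\Lambda$ can be computed from them, $\psi$ and a frame for $\psi$.
\end{lemma}
\begin{proof}
Let $E$ be the set of vectors $(|T|,|T_1|,\dots,|T_m|,b)\in\mathbb N^{m+2}$ such that $T$ is a team, $T_i\subseteq T$, $T\setminus T_i\models\varphi_i$ and $\alpha_\psi(T)\leq b$. We first show that $E$ is semilinear.

Add marks to the frame as before. Also lengthen the tuples of values so that each row carries an assignment to the variables of $\psi,\varphi_1,\dots,\varphi_m$. The added values do not affect clashes. Let $\Theta$ be a set of sentences stating that clashing rows carry assignments in conflict for $\psi$, and that every finite set of rows without the mark $i$ satisfies $\varphi_i$. For each size of the set, the latter is a first-order statement by invariance under permutations. A finite layout that embeds into a model of $\Theta$ is itself a model of $\Theta$.

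The rows of a finite model $L$ of $\Theta$ form a team $T$ with $\alpha_\psi(T)\leq\alpha(L)$, and the marks give suitable sets $T_i$. Conversely, by Definition \ref{def:layered}, any $T,T_1,\dots,T_m$ as above come from a finite model with $\alpha(L)=\alpha_\psi(T)$. So $E$ consists of the vectors that list, for some finite model $L$ of $\Theta$, the number of rows, the numbers of rows with each mark, and an upper bound on $\alpha(L)$.

Theorem \ref{thm:cover} gives patterns $\Pi_1,\dots,\Pi_k$ such that all their instances are models of $\Theta$ and every model of $\Theta$ fits one of them. By Lemma \ref{lem:fit} (ii), we obtain the same set $E$ if $L$ ranges only over these instances. So $E$ is semilinear by Lemma \ref{lem:arith}.

If the $\varphi_i$ are universal, we can take $\Theta$ to be a single sentence, and we can compute $h$ such that every violation of $\Theta$ is witnessed by at most $h$ rows. In an instance of a pattern, these rows and their ancestors again form an instance. It is therefore decidable whether all instances of a pattern satisfy $\Theta$. Enumerating lists of such patterns together with formal proofs that every model of $\Theta$ fits one of them, we find a suitable list and compute $E$.

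It remains to pass to ratios. Repeating each row $t$ times multiplies $|T|$, $|T_i|$ and $\alpha_\psi(T)$ by $t$, so $E$ is closed under multiplication by positive integers. Hence a rational vector $v$ has a positive integer multiple in $E$ if and only if $t!\,v\in E$ for all large $t$. By Presburger's quantifier elimination, $E$ is defined in $\mathbb Z^{m+2}$ by a Boolean combination of conditions $a\cdot v\geq c$ and $a\cdot v\equiv c\pmod n$. For large $t$, the vector $t!\,v$ satisfies the first condition exactly when $a\cdot v>0$, or $a\cdot v=0$ and $c\leq0$. It satisfies the second exactly when $n$ divides $c$. So the rational vectors with a positive integer multiple in $E$ are defined by a Boolean combination $\Gamma$ of linear inequalities.

The implication fails if and only if there are rational numbers $e_1,\dots,e_m,b$ with
\[
\Gamma(1,e_1,\dots,e_m,b),\qquad e_i\leq q_i\ \text{ for all } i,\qquad b<1-p.
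\]
Eliminating these unknowns by the Fourier--Motzkin method and negating the result gives $\Lambda$.
\end{proof}

\begin{definition}\label{def:rules}
Let $\Phi=\{\varphi_1,\dots,\varphi_m\}$ and let $\psi$ be layered. Write the condition of Lemma \ref{lem:linear} as $\Lambda_1\vee\dots\vee\Lambda_l$, where each $\Lambda_j$ is a finite system of strict and non-strict linear inequalities. The rules for $\Phi$ and $\psi$ are:
\begin{enumerate}[align=left]
\item[(R0)] $\vdash[\varphi]_1$, for $\varphi\in\Phi$
\item[(R$j$)] $[\varphi_1]_{q_1},\dots,[\varphi_m]_{q_m}\vdash[\psi]_p$, if $\Lambda_j(q_1,\dots,q_m,p)$ \hfill ($1\leq j\leq l$).
\end{enumerate}
\end{definition}

\begin{theorem}[Soundness and completeness]\label{thm:complete}
Let $\Phi$ be a finite set of dependencies and let $\psi$ be layered. For every finite set $\Sigma$ of approximate versions of members of $\Phi$ and every degree $p$, we have $\Sigma\models[\psi]_p$ if and only if $\Sigma\vdash[\psi]_p$. The least such $p$ exists. If the members of $\Phi$ are universal, then the rules and the least $p$ can be computed.
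\end{theorem}
\begin{proof}
Rule (R0) is sound because the empty team satisfies every dependency, and the other rules are sound by Lemma \ref{lem:linear}. Let $q_i$ be the least degree with which $\varphi_i$ occurs in $\Sigma$, or $1$ if it does not occur. Then $\Sigma$ derives, and is equivalent to, the set of all $[\varphi_i]_{q_i}$. If $\Sigma\models[\psi]_p$, some rule (R$j$) applies to this set.

The valid degrees $p$ form an interval defined by rational linear inequalities, so their infimum is rational. A team that satisfies $[\psi]_p$ for all $p$ in the interval also satisfies it for the infimum. The last claim follows from Lemma \ref{lem:linear}.
\end{proof}

\section{Wild consequences}

\begin{definition}
A binary dependency is \emph{wild} if there are arbitrarily large odd $\ell$ such that, for every $k\geq 0$, some team has as its conflict graph a cycle of length $\ell$ together with $k$ isolated vertices.
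\end{definition}

A team whose conflict graph is an odd cycle violates $[\psi]_{1/2}$, and all its proper subteams satisfy $[\psi]_{1/2}$. By Theorem \ref{thm:small} with $m=0$, no dependency is both wild and layered. We show that long cycles also leave room for computations.

\begin{theorem}[Undecidability]\label{thm:undec}
Let $\psi$ be wild, let $0<p\leq\frac12$ be a degree, and let $z,z_{\on}$ be variables that do not occur in $\psi$. The problem of deciding, for a universal dependency $\varphi$, whether
\[
\{[\varphi]_0,\ zz\,|_{2p}\,zz_{\on}\}\models[\psi]_p
\]
is $\Pi^0_1$-complete. In particular, these implications have no effective complete proof system. For $p=\frac12$ the second assumption can be omitted.
\end{theorem}
\begin{proof}
Counterexamples can be enumerated, so the problem is in $\Pi^0_1$. We reduce from the non-halting problem for deterministic two-counter machines started with both counters at zero \cite{minsky}. The machines decrement only counters that are nonzero.

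Given a machine, take further variables $\id,\nx,o,c_1,c_2$, and a variable $z_f$ for each \emph{flag} $f$. The flags are \emph{on}, \emph{start}, \emph{black} and the states of the machine. A row $s$ has the flag $f$ if $s(z_f)=s(z)$. The atom $zz|zz_{\on}$ holds exactly when no row is on, so the second assumption says that at most a fraction $2p$ of the rows are on. Write $s\rhd t$ if $s$ and $t$ are on and $s(\nx)=t(\id)$. Let $\varphi$ state the following.
\begin{enumerate}[label=(\alph*)]
\item If $s$ and $t$ are in conflict for $\psi$, then $s\rhd t$ or $t\rhd s$.
\item Two rows that are on and agree on $\id$ or on $\nx$ agree on all the added variables.
\item If $s\rhd t$ and $t$ is not a start row, then exactly one of $s,t$ is black.
\item A start row has the initial state as a flag, and its values at $\id,o,c_1,c_2$ coincide.
\item If $s\rhd t$ and $s$ has a non-halting state as a flag, then $t$ is not a start row, $t(o)=s(o)$, and $t$ has the state and counters prescribed by the instruction of that state.
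\end{enumerate}
In (e), counter $i$ counts as zero if $s(c_i)=s(o)$. It is unchanged if $t(c_i)=s(c_i)$. It is incremented if $u(\id)=s(c_i)$ implies $u(\nx)=t(c_i)$ for every row $u$ that is on. It is decremented if $u(\nx)=s(c_i)$ implies $u(\id)=t(c_i)$ for every such row. All these conditions are universal.

Suppose that the machine does not halt, and let $T$ satisfy the assumptions. We claim that the conflict graph of $T$ is bipartite. Identify the rows that are on and agree on the added variables. By (b), $\rhd$ becomes an injective partial function. If the conflict graph had a closed walk of odd length, then by (a) there would be a cycle $s_0\rhd s_1\rhd\dots\rhd s_{\ell-1}\rhd s_0$ with $\ell$ odd and with distinct values of $\id$. By (c) it contains a start row, say $s_0$. By (d), (e) and induction on $j<\ell$, the row $s_j$ has as a flag the state after $j$ steps, $s_j(o)=s_0(\id)$, and $s_j(c_i)=s_k(\id)$, where $k\leq j$ is the value of counter $i$ after $j$ steps. In particular $s_{\ell-1}$ has a non-halting state, so by (e) $s_0$ is not a start row. This contradiction proves the claim. By (a), all rows in conflicts are on, and there are at most $2p|T|$ of them. Removing those on the smaller side of a bipartition shows that $T\models[\psi]_p$.

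Suppose that the machine halts after $h$ steps, and write $2p=a/b$ with positive integers $a\leq b$. Take a team whose conflict graph is a cycle $s_0,\dots,s_{\ell-1}$, with $\ell>h$ odd, together with $(b-a)\ell$ isolated rows. Give the isolated rows no flags. Let $s_j$ be on, with $\id=j$, $\nx=j+1\bmod\ell$, $o=0$, and with the state and counter values reached after $\min(j,h)$ steps. Let $s_j$ be black for even $j$, and let $s_0$ be the only start row. Finally, replace each $s_j$ by $a$ copies. The resulting team $T$ satisfies $\varphi$ and has $b\ell$ rows, of which $a\ell=2p|T|$ are on. To satisfy $\psi$ one must remove $a(\ell+1)/2>p|T|$ rows, so $T$ is a counterexample.
\end{proof}

\section{Two-row clauses}

Let $\psi$ be the clause $\forall s\forall t\,(P\to\theta)$. In this section we restrict rows to the variables of $\psi$, and we write $s\rightsquigarrow t$ if $P(s,t)$ holds and $\theta(s,t)$ fails.

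The equalities of $P$ generate an equivalence relation on the terms $s(v)$ and $t(v)$. Let $P_1(s)$ and $P_2(t)$ be the conjunctions of all resulting equalities within $s$ and within $t$. Suppose that $n$ classes contain terms of both rows, and choose terms $s((x)_i)$ and $t((y)_i)$ from the $i$th such class. Then
\[
P(s,t)\quad\text{if and only if}\quad P_1(s),\ P_2(t)\text{ and }s(x)=t(y).
\]

\begin{definition}
Let $\sim$ be the equivalence relation on variables generated by the equalities of $P_1$ and $P_2$ together. Let $X$ be the set of $\sim$-classes that meet $x$, and $Y$ the set of those that meet $y$.

An assignment $s$ is a \emph{source} if $s\rightsquigarrow t$ for some assignment $t$, a \emph{target} if $t\rightsquigarrow s$ for some assignment $t$, and a \emph{link} if it is both. These notions do not refer to a team. The \emph{link graph} $G_\psi$ is the undirected graph on $M^n$ with an edge, possibly a loop, between $s(x)$ and $s(y)$ for every link $s$.
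\end{definition}

For $w\in M^n$, let $s_w$ denote an assignment that satisfies $P_1$, has $s_w(x)=w$, and gives distinct fresh values to the classes of $P_1$ that do not meet $x$. It exists because the variables $(x)_i$ lie in different classes of $P_1$. Define $t_w$ in the same way from $P_2$ and $y$. Fresh values are always different from all other values under consideration.

\begin{lemma}\label{lem:generic}
Suppose that $s'$ satisfies $P_1$ and that $h\circ s'$ is a source for some function $h$ on the values of $s'$. Then $s'\rightsquigarrow t_{s'(x)}$. Symmetrically, if $t'$ satisfies $P_2$ and some $h\circ t'$ is a target, then $s_{t'(y)}\rightsquigarrow t'$.
\end{lemma}
\begin{proof}
Let $h\circ s'\rightsquigarrow t$ and $w=s'(x)$. The pair $(s',t_w)$ satisfies $P$. Extend $h$ by sending each fresh value of $t_w$ to the corresponding value of $t$. Since $h$ maps $w$ to $t(y)$, we have $h\circ t_w=t$. If $\theta(s',t_w)$ held, then $\theta(h\circ s',t)$ would hold by positivity, a contradiction.
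\end{proof}

\begin{theorem}[Dichotomy for clauses]\label{thm:clauses}
A two-row clause $\psi$ is layered if $G_\psi$ is bipartite, $X\subseteq Y$ or $Y\subseteq X$. Otherwise it is wild. One can decide which case holds, and compute a frame in the first case.
\end{theorem}
\begin{proof}
\emph{Case 1: $G_\psi$ is bipartite.} Let $\kappa:M^n\to\{0,1\}$ be a proper colouring. Give a source $s$ the colour $\kappa(s(x))$, and a target $t$ the colour $1-\kappa(t(y))$. The two definitions agree on links. If $s\rightsquigarrow t$, then $s(x)=t(y)$, so $s$ and $t$ have different colours. Thus all conflict graphs are bipartite, and Lemma \ref{lem:perfect} applies.

\medskip
\emph{Case 2: $X$ and $Y$ are comparable.} Interchanging $s$ and $t$ in the clause if necessary, assume $Y\subseteq X$. Choose a function $\pi$ on $\{1,\dots,n\}$ with $(x)_{\pi(i)}\sim(y)_i$, and define $f:M^n\to M^n$ by $f(w)_i=w_{\pi(i)}$. A link $s$ satisfies $P_1$ and $P_2$, so $s(y)=f(s(x))$. Since $\pi^{n+n!}=\pi^n$, every tuple reaches a cycle of $f$ within $n$ steps, and each cycle has at most $n!$ members.

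Given a team $T$, close the set of tuples $s(x)$ and $s(y)$, for $s\in T$, under $f$. The result is finite. We form a tree with a root, one node for each cycle in this set, and one node for each tuple that is not on a cycle. Write $[w]$ for the node of the tuple $w$. The cycles are the children of the root, and if $w$ is not on a cycle, the parent of $[w]$ is $[f(w)]$. Number the members of each cycle from $1$. The \emph{address} of $w$ is the depth of $[w]$, together with the number of $w$ if it lies on a cycle. The number of addresses is bounded in terms of $n$. Two tuples whose nodes lie on one branch are equal if and only if their addresses are equal.

Attach each source $s\in T$ to $[s(x)]$, each target $t\in T$ that is not a source to $[t(y)]$, and all other rows to the root. The height is then at most $n+2$. Each row carries its own values. Its colour records whether it is a source, whether it is a target, and the addresses of its $x$-tuple and its $y$-tuple. Let $\theta_{cc'}$ be $\theta$ if $c$ is a source colour, $c'$ is a target colour, and the $x$-address in $c$ equals the $y$-address in $c'$. Otherwise let $\theta_{cc'}$ be $\top$. This frame does not depend on $T$.

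Let $s$ be a source and $t$ a target. The parent of $s$ is $[s(x)]$. The node $[t(y)]$ is an ancestor of the parent of $t$, because $t(y)=f(t(x))$ if $t$ is also a source. Hence, if $s(x)=t(y)$, the rows are aligned and the two addresses agree. Conversely, if the rows are aligned, then $[s(x)]$ and $[t(y)]$ lie on one branch, so equal addresses give $s(x)=t(y)$. Since sources satisfy $P_1$ and targets satisfy $P_2$, two rows clash if and only if they are in conflict. Thus $\psi$ is layered.

\medskip
\emph{Case 3: $G_\psi$ is not bipartite, and there are classes $A\in X\setminus Y$ and $B\in Y\setminus X$.} We first find long odd cycles in $G_\psi$. Take a loop or an odd cycle, and a link $s$ that gives one of its edges. Let $a_0$ and $b_0$ be the values of $s$ on $A$ and $B$, and let $a_1,\dots,a_k,b_1,\dots,b_k$ be fresh, with $k\geq1$. Let $s_{ij}$ be obtained from $s$ by giving $A$ the value $a_i$ and $B$ the value $b_j$. It satisfies $P_1$ and $P_2$ and is mapped to $s$ by a function on values, so it is a link by Lemma \ref{lem:generic}. The tuple $s_{ij}(x)$ depends only on $i$ and contains $a_i$, while $s_{ij}(y)$ depends only on $j$ and contains $b_j$. Therefore
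\[
s_{01},\ s_{11},\ s_{12},\ s_{22},\ \dots,\ s_{kk},\ s_{k0}
\]
give a path with $2k+1$ edges from $s(x)$ to $s(y)$, whose interior vertices are distinct and new. Substituting it for the edge of $s$, we get an odd cycle in $G_\psi$ of length at least $2k+1$.

Start a team with one link for each edge of this cycle. At each vertex $w$ of the cycle, let $e,e'$ be the two incident links, and add rows as follows. The stated conflicts hold by Lemma \ref{lem:generic} with $h$ the identity.
\begin{enumerate}[label=(\alph*)]
\item If $e(x)=e'(x)=w$, add $t_w$. Then $e\rightsquigarrow t_w$ and $e'\rightsquigarrow t_w$.
\item If $e(y)=e'(y)=w$, add $s_w$. Then $s_w\rightsquigarrow e$ and $s_w\rightsquigarrow e'$.
\item If $e(x)=e'(y)=w$ and $e\rightsquigarrow e'$, add nothing.
\item If $e(x)=e'(y)=w$ and not $e\rightsquigarrow e'$, add $t_w$ and $s_w$. Then $e\rightsquigarrow t_w$. In particular $t_w$ is a target, so $s_w\rightsquigarrow t_w$. Also $s_w\rightsquigarrow e'$.
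\end{enumerate}
A conflict requires the $x$-tuple of one row to be the $y$-tuple of another row or of the same row. Since $A\notin Y$, the tuple $t_w(x)$ contains a fresh value that occurs in no $y$-tuple of the team. Since $B\notin X$, the tuple $s_w(y)$ contains a fresh value that occurs in no $x$-tuple. So all conflicts arise at the vertices $w$ of the cycle, and they are exactly those listed. The conflict graph is therefore a cycle.

Orient the edge of each link $e$ from $e(x)$ to $e(y)$. The vertices of types (a) and (b) are those at which the orientation reverses, so there is an even number of them. We have thus added an even number of rows, and the conflict cycle is odd. Finally, add any number of rows whose values are all fresh and distinct. They are isolated, since $x$ contains a variable that is not in $y$ and $y$ contains one that is not in $x$. Thus $\psi$ is wild.

\medskip
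It remains to decide whether $G_\psi$ is bipartite. Its edge relation $R$ is defined by a first-order formula in the language of equality, computable from $\psi$. The relations $R\subseteq R^3\subseteq R^5\subseteq\dots$ are therefore computable unions of equality types of $2n$-tuples. There are finitely many types, so two consecutive relations are eventually equal, and from then on the sequence is constant. The graph is bipartite if and only if the final relation contains no pair $(w,w)$.
\end{proof}

\begin{corollary}\label{cor:atoms}
\begin{enumerate}[label=(\roman*)]
\item Every degenerated dependency is layered. Implication of approximate degenerated dependencies from finite sets of approximate universal dependencies is decidable, and the rules of Definition \ref{def:rules} axiomatize it effectively.
\item An exclusion atom is layered if $X$ and $Y$ are comparable, and wild otherwise. If neither side of the atom repeats a variable, it is layered exactly when one side is a permutation of the other.
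\end{enumerate}
\end{corollary}
\begin{proof}
For (i) we have $X=Y$, and Theorems \ref{thm:dec} and \ref{thm:complete} apply with the computed frame. For (ii), a constant row is a link and gives a loop in $G_\psi$, so the graph is not bipartite. Without repetitions, $\sim$ is trivial and $|X|=|Y|$.
\end{proof}

\begin{example}
The atom $x_1x_2x_3|x_2x_3x_1$ is layered. For the assumption $x_1x_2x_3|x_1x_1x_1$, which forbids constant rows, one rule suffices besides (R0):
\[
x_1x_2x_3\,|_q\,x_1x_1x_1\ \vdash\ x_1x_2x_3\,|_p\,x_2x_3x_1,\quad\text{if }3p\geq2+q.
\]
Indeed, the constant rows must be removed. Of the three rotations of any other triple only one can stay, and keeping the most frequent one retains at least a third of those rows. The bound is attained when the rotations are equally frequent.

The atom $x_1x_2x_3|x_2x_1x_4$ is wild. The weaker clause $s(x_1x_2x_3)=t(x_2x_1x_4)\to s(x_1)=s(x_2)$ is layered: fix a linear order on $M$, and colour the vertices of its link graph by comparing their first two entries.
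\end{example}

\section{Conjunctions of dependence atoms}

Let $\psi$ be a finite conjunction of dependence atoms with variables in a finite set $V$. Call $W\subseteq V$ \emph{closed} if it contains the variables of $y$ whenever it contains those of $x$, for every conjunct $\dep(x;y)$. The \emph{closure} of a set is its least closed superset. Two rows are in conflict exactly when their \emph{agreement set}, the set of variables in $V$ on which they agree, is not closed.

For $Z\subseteq V$, let $\mathcal M(Z)$ be the family of minimal non-closed supersets of $Z$. Consider the following test, which starts with $Z=\emptyset$.
\begin{enumerate}
\item If $\mathcal M(Z)$ is empty, accept.
\item If $\mathcal M(Z)$ has one member, or two members with the same closure, replace $Z$ by that closure and repeat.
\item Otherwise, reject.
\end{enumerate}
The test terminates because $Z$ grows in each round. The perfect graphs in the next proof generalize those found for two keys in \cite{arenas}.

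\begin{theorem}[Dichotomy for conjunctions]\label{thm:fds}
A finite conjunction of dependence atoms is layered if the test accepts, and wild if it rejects.
\end{theorem}
\begin{proof}
Suppose that the test accepts. We show, by backward induction along the run, that every team that is constant on $Z$ has a perfect conflict graph. For $Z=\emptyset$, Lemma \ref{lem:perfect} then applies. If $\mathcal M(Z)$ is empty, there are no conflicts. Otherwise let $\mathcal M(Z)=\{W_1,W_2\}$, possibly with $W_1=W_2$, and let $Z'$ be the common closure. Two rows that differ on $Z'$ are in conflict if and only if they agree on $W_1$ or on $W_2$. Form a bipartite multigraph with the $W_1$-values on one side, the $W_2$-values on the other, and one edge for each $Z'$-value in the team. The conflict graph arises from its line graph by substituting, for each $Z'$-value, the conflict graph of the rows with that value. The substituted graphs are perfect by the induction hypothesis. Line graphs of bipartite multigraphs are perfect by K\H{o}nig's edge colouring theorem, and substitution preserves perfection \cite{lovasz}.

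Suppose that the test rejects at $Z$. Every proper subset of a member of $\mathcal M(Z)$ that contains $Z$ is closed. In particular $Z$ is closed, since $\mathcal M(Z)$ has at least two members. Let $H$ be a graph whose edges are labelled by supersets of $Z$. Make a team with one row for each vertex. All rows agree on $Z$, and for $v\notin Z$ the value at $v$ is the component of the vertex in the subgraph of edges whose label contains $v$. The agreement set of two rows consists of $Z$ and the variables that belong to all labels on some path between them. Isolated vertices of $H$ thus give isolated rows, and it suffices to produce long odd cycles. Let $k\geq3$ be odd.

If $\mathcal M(Z)$ has three distinct members $W_1,W_2,W_3$, let $H$ be a cycle of length $3k$ labelled periodically by them. Of the two arcs between two vertices, the longer one contains all three labels, so the agreement set is the intersection of the labels on the shorter one. It is some $W_i$ for adjacent vertices, and a proper subset of some $W_i$ otherwise. The conflict graph is therefore $H$.

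Otherwise $\mathcal M(Z)=\{W_1,W_2\}$ with different closures, and we may assume that $W_2$ is not contained in the closure $W$ of $W_1$. Let $H$ be a cycle $a_1b_1\dots a_kb_k$ with an extra vertex $c_i$ attached to each $a_i$. Label $a_ib_i$ by $W$, $b_ia_{i+1}$ by $W_2$ and $a_ic_i$ by $W_1$, with indices modulo $k$. The agreement set is $W$ for $a_i,b_i$, it is $W_1$ for $a_i,c_i$ and for $c_i,b_i$, and it is $W_2$ for $b_i,a_{i+1}$. For any other pair, every path uses both the label $W_2$ and a label contained in $W$. The agreement set is then contained in the proper subset $W_2\cap W$ of $W_2$, so it is closed. The conflict graph is the cycle $a_1c_1b_1\dots a_kc_kb_k$, of length $3k$.
\end{proof}

\begin{remark}
Our test is a reformulation of the procedure \textsf{OSRSucceeds} of \cite{lkr}. Once the variables in $Z$ are deleted from all conjuncts, the minimal left-hand sides of the nontrivial conjuncts are the sets $W\setminus Z$ with $W\in\mathcal M(Z)$. One of our rounds amounts to their ``common lhs'' steps, then an ``lhs marriage'' step if $|\mathcal M(Z)|=2$, and then ``consensus'' steps up to the closure. When we reject, none of their steps applies after the common variables are deleted. By \cite[Theorem 3.4]{lkr}, a largest subteam satisfying a fixed conjunction can thus be found in polynomial time if the conjunction is layered, and finding one is NP-hard if it is wild.
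\end{remark}

\section{Conclusion and directions for further research}

We determined the two-row clauses, and the finite conjunctions of dependence atoms, whose approximate versions have a decidable implication problem under arbitrary decidable downward closed assumptions. In both classes the only obstruction is that arbitrarily long odd cycles occur as conflict graphs. Without it, counterexamples can be taken small and each finite list of assumptions needs only finitely many linear rules.

Our bounds and rules are found by a proof search. We give no estimate of their size, and the rules depend on the list of assumptions. It would be useful to know how the bound of Theorem \ref{thm:small} grows with the number of disjuncts of a degenerated dependency. The undecidability proof uses an assumption about three rows, so it says nothing about assumption sets restricted to one kind of atom.

The positive results hold for all layered binary dependencies, and the negative result for all wild ones. We have not classified arbitrary conjunctions of two-row clauses, or clauses with three or more rows, and further obstructions may appear there.

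\end{document}
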